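\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[scale=0.78]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\spt}{spt}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fnc}{\mathcal{F}_{\mathrm{nc}}}
\newcommand{\Fco}{\mathcal{F}_{\mathrm{co}}}

\begin{document}

\title[Stability Against Multiple Mutations: A Short Proof]{Stability of Observable Preferences Against Multiple Mutations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution of preferences, multi-mutation stability, multi-player games, Pareto efficiency, strict union equilibrium}

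\begin{abstract}
Consider a finite symmetric $n$-player game played in a single population with observable preferences.
Tu and Juang showed that stability against $n+1$ mutant types implies stability against any finite number of them.
We prove this theorem from one test invasion and one estimate of expected payoffs, with no induction on the number of mutants in a match.
We also give short proofs of their results on efficiency and on strict union equilibria, under both single- and multi-population matching.
In the multi-population efficiency theorem, we remove the assumption that payoffs and mixing probabilities are rational.
\end{abstract}
\maketitle


\section{Introduction}

In the \emph{indirect evolutionary approach} of \citet{GY} and \citet{G}, preferences determine how individuals play, and the material payoffs from that play determine which preferences spread.
\citet{DEY} develop the approach for arbitrary preferences in symmetric two-player games, testing a population against one mutant type at a time.\footnote{%
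Groups of several mutant types are admitted in the two-player models of \citet{HK} and \citet{HM}.
\citet{TJ24} treat $n$ populations, each receiving at most one mutant type.}
\citet{TJ}, henceforth TJ, consider finite $n$-player games with observable preferences, and call a state \emph{stable of order $r$} if it withstands $r$ mutant types entering together.
Their central structural result, Theorem~3.14, says that this hierarchy collapses when a symmetric game is played in a single population: order $n+1$ implies every order.\footnote{%
Result numbers refer to the revised arXiv version of TJ, which has Appendices A--D.}
They also show that higher orders require more efficiency, and that strict union equilibria are stable of all orders.

TJ reach Theorem~3.14 in several stages.
They first prove that stability passes to lower orders, that incumbents receive the same payoff in all their matches, and that this payoff is efficient even among correlated strategies (Lemmas~3.6 and~3.9--3.11, and Theorem~3.12).
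They then split fitness according to the number of mutant opponents and obtain a lexicographic criterion for stability (Theorem~B.1).
An induction on that number, with further invasions constructed in the base case and in the inductive step, completes the argument.
\emph{Can the collapse be read off directly from the definition of stability?}

We show that it can, by means of two observations.
The first is an estimate.
Suppose that the mutants in a match never gain in total, and that incumbents are affected only in matches where the mutants lose.
If such matches have probability $p$, an incumbent's fitness moves by $O(p)$.
The mutants have a small population share $\eps$, so their average loss is of order $p/\eps$.
This comparison does not require knowing how many mutants a losing match contains, and it replaces both the lexicographic criterion and the induction.

The second observation is that a single test extracts everything needed from stability.
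Let the mutants begin by impersonating one incumbent type.
They tie with it, so stability forces \emph{all} types to tie.
We can then change the play in one kind of match and see who gains.
Since this baseline is level before anything is known about the incumbents, the test needs no preliminary results.
With one deviator it shows that incumbent payoffs are constant, with $n$ deviators it bounds the total payoff, and with $k$ deviators it supplies the hypothesis of the estimate.

Several ingredients are borrowed.
Mutants who imitate incumbents except among themselves use the secret handshake of \citet{R}, which \citet{DEY} apply to preferences.
Rotating $k$ roles among $k+1$ mutant types is a device from TJ's proof, and \citet{HM} use three mutant types in this way for two players.
TJ also average fitness over the mutants, and in proving their Theorem~4.10 they weigh mutant losses against effects on incumbents, one subset of populations at a time.
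Our contributions are the comparison through the single number $p$, which serves both matching settings, and the level baseline, which merges TJ's separate invasions into one.

Section~\ref{sec:basic} sets out the model and the estimate.
Section~\ref{sec:single} presents the test, the main theorem (Theorem~\ref{thm:main}), and its single-population companions.
Section~\ref{sec:multi} treats multiple populations, and Section~\ref{sec:conclusion} contains closing remarks.
The proofs, which use no result of TJ, are in Appendix~\ref{sec:proofs}.


\section{Basic Notions and Notation}\label{sec:basic}

\subsection*{Games, Types, and Configurations}

The model is that of TJ.
There are $n\geq 2$ positions $N=\{1,\dots,n\}$, with finite action sets $A_i$ and material payoffs $\pi=(\pi_1,\dots,\pi_n)$, extended to random play by expectation.
Let $\Fnc$ be the set of payoff vectors of mixed-strategy profiles, and let $\Fco$ be its convex hull, the set of payoff vectors of correlated strategies.
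The \emph{Pareto frontier} $P(\mathcal S)$ consists of those $\bs v\in\mathcal S$ for which no other $\bs u\in\mathcal S$ satisfies $\bs u\geq\bs v$ coordinatewise.

A \emph{type} is a von Neumann--Morgenstern utility function on action profiles, and types are observable.
Distinct functions count as distinct types even if they represent the same preferences.
In particular, there are infinitely many \emph{indifferent} types, namely the constant functions.

Under \emph{multi-population matching}, each position $i$ is filled by an independent draw from a finite-support type distribution $\mu_i$.
The resulting tuple $\bs\theta=(\theta_1,\dots,\theta_n)$ is a \emph{match}.
A \emph{rule} $b$ assigns to each match a Nash equilibrium $b(\bs\theta)$ of the game with utility functions $\theta_1,\dots,\theta_n$.
The pair $(\mu,b)$ is a \emph{configuration}, and its types are the \emph{incumbents}.

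Under \emph{single-population matching}, all $\mu_i$ equal one distribution $\mu$, and positions are irrelevant.
The game is \emph{symmetric}: the action sets coincide, and each player's payoff is the same function of his own action and the multiset of the other actions.
Types are also functions of these two arguments.
Rules are \emph{anonymous}: each player's strategy is the same function of his own type and the multiset of the other types.
Thus the members of a match may be listed in any order, and members of the same type use the same strategy.

\subsection*{Multi-mutation Stability}

An \emph{invasion} of $(\mu,b)$ consists of a nonempty set $J\subseteq N$, a finite-support distribution $\upsilon_i$ of \emph{mutant} types outside $\spt\mu_i$ for each $i\in J$, and a rule extending $b$ to the matches that contain mutants.
Its \emph{order} is $\max_{i\in J}|\spt\upsilon_i|$.
Given shares $\eps_i\in(0,1)$ for $i\in J$, and $\eps_i=0$ otherwise, population $i$ becomes $\widetilde\mu_i=(1-\eps_i)\mu_i+\eps_i\upsilon_i$.
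We put $\|\eps\|=\max_i\eps_i$.
The \emph{fitness} $\varPi_i(t)$ is the expected material payoff of position $i$ in a random post-entry match, given that type $t$ occupies it.
Under single-population matching, $J=N$, the extended rule is anonymous, and $\upsilon_i=\upsilon$, $\eps_i=\eps$, and $\varPi_i$ do not depend on $i$.

\begin{Def}\label{def:stable}
An invasion is \emph{repelled} if, whenever $\|\eps\|$ is small enough, one of the following holds.\footnote{%
Requiring the same alternative to hold for all small $\eps$ would change none of the results.
In a single population, fitnesses are polynomials in $\eps$, so their ranking is constant for small $\eps>0$.
For multiple populations, the proof of Theorem~\ref{thm:multi-suff} yields an alternative that does not depend on $\eps$, although the mutant in (S1) may depend on it, as in TJ.}
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Some mutant has strictly lower fitness than every incumbent of its population.
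\item\label{S2} Within each population, all types have equal fitness.
\end{enumerate}
A configuration is \emph{stable of order $r$} if every invasion of order $r$ is repelled.
A pure profile is \emph{stable of order $r$} if it is played in every match of some such configuration.
\end{Def}

We say that indifferent mutants \emph{impersonate} given incumbents, one per population, if each match is played as $b$ would play it after every mutant is replaced by the given incumbent of its population.
This defines a rule, because the mutants accept any strategy and the incumbents face the same strategies as under $b$.
The rule is anonymous in the single-population case.
Each mutant then has the same fitness as the incumbent it impersonates.

\subsection*{Losing and Neutral Matches}

All our proofs of stability compare payoffs with a fixed benchmark.

\begin{Def}\label{def:losing}
Fix $\bs v\in\mathbb R^n$, with equal coordinates in the single-population case.
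Consider a match in which mutants occupy the positions $H\subseteq N$ and the profile $\bs\sigma$ is played.
It is \emph{losing} if $\sum_{i\in H}(\pi_i(\bs\sigma)-v_i)<0$.
It is \emph{neutral} if this sum is zero and $\pi_j(\bs\sigma)=v_j$ for all $j\notin H$.
\end{Def}

\begin{lem}\label{lem:estimate}
In either matching setting, an invasion is repelled if one of the following holds for some benchmark $\bs v$.
\begin{enumerate}[label=\upshape(\roman*)]
\item\label{est:all} Every match is losing or neutral.
\item\label{est:some} Every match containing an incumbent is losing or neutral, and at least one such match is losing.
\end{enumerate}
\end{lem}

The main theorem uses only part~\ref{est:all}.


\section{The Single-population Case}\label{sec:single}

Throughout this section, $(\mu,b)$ is a single-population configuration in a finite symmetric game.

\subsection*{Deviations}

We first describe what $k$ mutants could bring about in one match, without referring to their types.

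\begin{Def}
Let $1\leq k\leq n$.
A \emph{$k$-deviation} consists of incumbents $\theta_{k+1},\dots,\theta_n$, not necessarily distinct, and a mixed-strategy profile $\bs\sigma$ such that, for all $j,l>k$, the strategy $\sigma_j$ is a best reply of $\theta_j$ to $\bs\sigma_{-j}$, and $\sigma_j=\sigma_l$ whenever $\theta_j=\theta_l$.
It is called losing or neutral as in Definition~\ref{def:losing}, with $H=\{1,\dots,k\}$.
\end{Def}

Every profile is an $n$-deviation.
In any invasion, a match with $k\geq1$ mutants gives a $k$-deviation once the mutants are listed first.
The next lemma is our test.
It says that the deviators cannot gain in total, and that they cannot harm an incumbent at no cost to themselves.

\begin{lem}\label{lem:test}
Let $(\mu,b)$ be stable of order $r$, and consider a $k$-deviation with $k<r$ or with $\sigma_1=\dots=\sigma_k$.
For any incumbent $\theta$, put
\[
\bs d=\pi(\bs\sigma)-\pi\bigl(b(\theta,\dots,\theta,\theta_{k+1},\dots,\theta_n)\bigr),
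\qquad D=d_1+\dots+d_k.
\]
Then $D\leq0$, and if $D=0$, then $d_j\geq0$ for all $j>k$.
\end{lem}

\subsection*{Stability Results}

The case $k=1$ gives Lemma~3.11 of TJ.

\begin{lem}\label{lem:constant}
If $(\mu,b)$ is stable of some order, there is a number $v$ such that every match of incumbents pays $v$ to each player.
\end{lem}

We can now state the main theorem.

\begin{thm}\label{thm:main}
For a single-population configuration in a finite symmetric $n$-player game, the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item\label{main:some} It is stable of some order $r\geq n+1$.
\item\label{main:char} There is a number $v$ such that every match of incumbents pays $v$ to each player, and every $k$-deviation, $1\leq k\leq n$, is losing or neutral for the benchmark $(v,\dots,v)$.
\item\label{main:all} It is stable of all orders.
\end{enumerate}
In particular, stability of order $n+1$ is equivalent to stability of all orders.
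\end{thm}

The last sentence is Theorem~3.14 of TJ.
As there, the incumbents may be polymorphic and may use mixed strategies.
Inequalities like those in~\ref{main:char} arise inside TJ's induction; here they form a characterization that involves neither mutant types nor population shares.
The bound $n+1$ cannot be replaced by $n$ in general, as TJ's Example~4.3 shows for $n=2$.

Next comes the relation between order and efficiency, which is Theorem~3.12 of TJ.
It is no longer a prerequisite for the main theorem.

\begin{thm}\label{thm:single-eff}
Let $(\mu,b)$ be stable of order $r$, and let $v$ be as in Lemma~\ref{lem:constant}.
\begin{enumerate}[label=\upshape(\roman*)]
\item For any $r$, we have $v=\max_\sigma\pi_1(\sigma,\dots,\sigma)$, the maximum being over mixed strategies.
\item If $r=n$, then $(v,\dots,v)\in P(\Fnc)$.
\item If $r\geq n+1$, then $(v,\dots,v)\in P(\Fco)$.
\end{enumerate}
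\end{thm}

The sufficient conditions concern a pure profile $\bs a^*$ and the inequality
\begin{equation}\label{eq:union}
\sum_{i\in H}\pi_i(\bs\sigma_H,\bs a^*_{-H})<\sum_{i\in H}\pi_i(\bs a^*),
\end{equation}
where $H\subseteq N$ is nonempty and $\bs\sigma_H\neq\bs a^*_H$ is a tuple of mixed strategies.
In a symmetric game, $\bs a^*$ is a \emph{strict $k$-type union equilibrium} if \eqref{eq:union} holds whenever $\bs\sigma_H$ contains at most $k$ distinct strategies.
Lemma~\ref{lem:estimate} immediately gives Theorem~3.19 and Corollary~3.20 of TJ.

\begin{thm}\label{thm:single-suff}
Under single-population matching, a strict $k$-type union equilibrium $(a^*,\dots,a^*)$ is stable of order $k$.
If $k=n$, it is stable of all orders.
\end{thm}


\section{The Multi-population Case}\label{sec:multi}

The finite game may now be asymmetric, and each position has its own population.

\subsection*{Necessary Conditions}

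The following statement strengthens Theorem~4.5 of TJ, whose first part goes back to \citet{TJ24}.

\begin{thm}\label{thm:multi-eff}
Let $\bs\theta$ be a match of incumbents in a multi-population configuration $(\mu,b)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $(\mu,b)$ is stable of order $1$, then $\pi(b(\bs\theta))\in P(\Fnc)$.
\item If $(\mu,b)$ is stable of arbitrarily large orders, then $\pi(b(\bs\theta))\in P(\Fco)$.
\end{enumerate}
\end{thm}

\begin{Rem}
For $n\geq3$, TJ prove (ii) when the payoffs are rational and $\pi(b(\bs\theta))$ is attainable with rational mixing probabilities.
Their mutants add labels modulo an integer, as in a jointly controlled lottery \citep{AM}.
This requires a dominating correlated strategy with rational weights, which need not exist otherwise \citep{TJ17}.
We add labels on a circle instead, as in systematic sampling \citep{M}.
The lottery is then exact for all populations but one, and the rounding error is assigned to a population that gains strictly.
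\end{Rem}

\subsection*{Sufficient Conditions}

A pure profile $\bs a^*$ is a \emph{strict union equilibrium} \citep{TJ24} if \eqref{eq:union} holds for all nonempty $H$ and all $\bs\sigma_H\neq\bs a^*_H$.
It is a \emph{strict $(n-1)$-union equilibrium} if this is required only for $H\neq N$.
The next result combines Theorems~4.10 and~4.12 of TJ, and for $n=2$ it contains their Theorem~4.7.

\begin{thm}\label{thm:multi-suff}
Under multi-population matching, the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item A strict union equilibrium is stable of all orders.
\item A strict $(n-1)$-union equilibrium $\bs a^*$ is stable of order $1$ if $\pi(\bs a^*)\in P(\Fnc)$, and of all orders if $\pi(\bs a^*)\in P(\Fco)$.
\end{enumerate}
\end{thm}


\section{Conclusion}\label{sec:conclusion}

In a single population, stability of all orders is a property of individual matches: a deviating group must either lose in total, or break even while leaving the incumbents' payoffs unchanged.
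A violation involves $k\leq n$ deviators, and $k+1$ mutant types can share their roles evenly, so $n+1$ types suffice to expose it.
If there is no violation, any loss weighs more heavily on the rare mutants than on the incumbents, however many mutant types there are.
This last step uses no symmetry, which is why it also covers strict union equilibria in multiple populations.


\appendix
\section{Proofs of the Results}\label{sec:proofs}

\subsection*{The Main Theorem}

The next four arguments form the complete proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:estimate}\ref{est:all}]
Subtracting $v_i$ from $\pi_i$ changes no comparison within a population, so assume $\bs v=0$.
Let $\|\eps\|\leq1/2$; the constants below do not depend on $\eps$.
Let $p$ be the probability that a random match is losing, and let $M$ be the expected total payoff of the mutants in a random match, so that
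\[
M=\sum_{i\in J}\eps_i\sum_{t\in\spt\upsilon_i}\upsilon_i(t)\,\varPi_i(t).
\]
An incumbent $\theta$ of population $i$ receives a nonzero payoff only in losing matches, and it finds itself in one with probability at most $p/\widetilde\mu_i(\theta)\leq 2p/\mu_i(\theta)$.
Hence there is a constant $C$ with $|\varPi_i(\theta)|\leq Cp$ for all incumbents.

Suppose that \ref{S1} fails at $\eps$.
Then each mutant does at least as well as some incumbent, so its fitness is at least $-Cp$, and
\begin{equation}\label{eq:lower}
M\geq-nC\|\eps\|\,p.
\end{equation}
On the other hand, there are finitely many matches, all losing or neutral, so $M\leq-\delta p$ for a constant $\delta>0$.
When $nC\|\eps\|<\delta$, the two bounds force $p=0$ and $M=0$.
The incumbents then have fitness $0$ and the mutants have fitness at least $0$.
Since $M=0$, every mutant has fitness exactly $0$, which is \ref{S2}.
\end{proof}

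\begin{proof}[Proof of Lemma~\ref{lem:test}]
Take $r$ indifferent mutant types, and single out some \emph{special} matches as follows.
\begin{itemize}
\item If $k<r$, label the mutant types by residues modulo $k+1$, using every label, and choose $\upsilon$ to give each label total weight $1/(k+1)$.
A match is special if it consists of $\theta_{k+1},\dots,\theta_n$ and $k$ mutants with distinct labels.
If $c$ is the missing label, assign $\sigma_i$ to the mutant labelled $c+i$, for $i=1,\dots,k$.
\item Otherwise $\sigma_1=\dots=\sigma_k$, and we take $\upsilon$ uniform.
A match is special if it consists of $\theta_{k+1},\dots,\theta_n$ and any $k$ mutants.
Assign $\sigma_1$ to each of these mutants.
\end{itemize}

First let the mutants impersonate $\theta$ in all matches.
They tie with $\theta$, so \ref{S1} fails.
By stability, for each small $\eps$ all types have a common fitness $w=w(\eps)$.

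Now change the play in special matches only: the mutants use their assigned strategies, and each $\theta_j$ uses $\sigma_j$.
By the definition of a deviation, this is again an anonymous rule extending $b$.

In the first case, a mutant labelled $\ell$ is assigned the $i$th strategy exactly when its opponents are $\theta_{k+1},\dots,\theta_n$ and one mutant of each label other than $\ell$ and $\ell-i$.
The probability $\alpha$ of this event depends on neither $\ell$ nor $i$, so every mutant has fitness $w+\alpha D$.
The same formula holds in the second case, where $d_1=\dots=d_k$, if $k\alpha$ denotes a mutant's probability of being in a special match.
In both cases $\alpha$ is a positive constant times $\eps^{k-1}(1-\eps)^{n-k}$.

An incumbent needs $k$ mutant opponents to be in a special match.
So $\theta_j$ has fitness $w+\beta_jd_j$ with $0<\beta_j=O(\eps^k)$, and incumbents not among $\theta_{k+1},\dots,\theta_n$ still have fitness $w$.

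If $D>0$, every mutant strictly outperforms every incumbent for small $\eps$.
If $D=0$ and $d_j<0$ for some $j>k$, every mutant strictly outperforms $\theta_j$.
Either way both \ref{S1} and \ref{S2} fail, contrary to stability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
For incumbents $\theta,\theta',\theta_2,\dots,\theta_n$, apply Lemma~\ref{lem:test} with $k=1$ and $\bs\sigma=b(\theta',\theta_2,\dots,\theta_n)$.
Exchanging $\theta$ and $\theta'$ turns $\bs d$ into $-\bs d$, so the lemma gives first $d_1=0$ and then $\bs d=0$.
Thus replacing one incumbent by another leaves the payoff vector unchanged, in position $1$ and, by symmetry, in any position.
Every match of incumbents therefore has the payoff vector of the symmetric profile $b(\theta,\dots,\theta)$, whose coordinates are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \ref{main:some}, and take $v$ from Lemma~\ref{lem:constant}.
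As $r>n$, Lemma~\ref{lem:test} applies to every deviation, with $d_i=\pi_i(\bs\sigma)-v$.
For $k=n$ it gives
\begin{equation}\label{eq:total}
\sum_{i\in N}\bigl(\pi_i(\bs\sigma)-v\bigr)\leq0\quad\text{for every profile }\bs\sigma.
\end{equation}
If a $k$-deviation is not losing, the lemma gives $D=0$ and $d_j\geq0$ for all $j>k$.
By \eqref{eq:total} these $d_j$ vanish, so the deviation is neutral.
This proves \ref{main:char}.

Under \ref{main:char}, every match of every invasion is losing or neutral, so \ref{main:all} follows from Lemma~\ref{lem:estimate}\ref{est:all}.
Finally, \ref{main:all} trivially implies \ref{main:some}.
\end{proof}

\subsection*{The Companion Results}

We keep the notation introduced above.

\begin{proof}[Proof of Theorem~\ref{thm:single-eff}]
Lemma~\ref{lem:test}, with $k=n$ and $\bs\sigma=(\sigma,\dots,\sigma)$, gives $\pi_1(\sigma,\dots,\sigma)\leq v$.
Equality holds at the symmetric profile $b(\theta,\dots,\theta)$ for any incumbent $\theta$, which proves (i).

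For (ii), suppose that $\pi(\bs\sigma)$ Pareto dominates $(v,\dots,v)$.
Let indifferent mutants $t_1,\dots,t_n$ impersonate an incumbent, except that $t_i$ plays $\sigma_i$ when all $n$ of these types meet.
The incumbents have fitness $v$, and $t_i$ has fitness $v$ plus a positive multiple of $\pi_i(\bs\sigma)-v$.
So \ref{S1} and \ref{S2} both fail.

For (iii), by \eqref{eq:total} no point of $\Fco$ has coordinate sum greater than $nv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single-suff}]
Take a single incumbent type with strictly dominant action $a^*$, and the benchmark $\pi(a^*,\dots,a^*)$.
The mutants in a match use at most $k$ distinct strategies if the invasion has order $k$, and also if $k=n$ and the order is arbitrary.
A match is thus neutral if everyone plays $a^*$, and losing otherwise by \eqref{eq:union}.
Apply Lemma~\ref{lem:estimate}\ref{est:all}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}\ref{est:some}]
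As in part~\ref{est:all}, failure of \ref{S1} implies \eqref{eq:lower}.
Some losing match has mutant positions $H\neq N$, so $p$ is at least a positive constant times $\prod_{i\in H}\eps_i>0$.
The matches without incumbents therefore have total probability $\eps_1\cdots\eps_n=O(\|\eps\|p)$.
Hence $M\leq-\delta p+O(\|\eps\|p)$, which contradicts \eqref{eq:lower} for small $\|\eps\|$.
So \ref{S1} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi-eff}]
Put $\bs v=\pi(b(\bs\theta))$.
Let indifferent mutants enter every population $i$ and impersonate $\theta_i$, except in matches consisting only of mutants, where we may prescribe any play.
Let $g_i(t)$ be the expected payoff of a mutant $t$ of population $i$, given that all its opponents are mutants.
Then
\begin{equation}\label{eq:gap}
\varPi_i(t)-\varPi_i(\theta_i)=\bigl(g_i(t)-v_i\bigr)\prod_{j\neq i}\eps_j.
\end{equation}
So the invasion is not repelled if $g_i(t)\geq v_i$ for all $i$ and $t$, with at least one strict inequality.
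If $\bs v\notin P(\Fnc)$, one mutant type per population achieves this by playing a dominating profile.
This proves (i).

If $\bs v\notin P(\Fco)$, take a correlated strategy $\varphi$ with $\pi(\varphi)\geq\bs v$ and, after renumbering, $\pi_1(\varphi)>v_1$.
Let $f$ be a function on the circle $\mathbb R/\mathbb Z$ that equals each pure profile $\bs a$ on a half-open arc of length $\varphi(\bs a)$.
Fix a positive integer $m$, and let $Y=\{0,1/m,\dots,(m-1)/m\}$.
For every sufficiently large $r\geq m$, the circle can be cut into $r$ half-open arcs of positive length, on each of which all the functions $x\mapsto f(x+y)$, $y\in Y$, are constant.

Give population~$1$ a mutant type for each of these $r$ arcs, weighted by length.
Give population~$2$ a mutant type for each $y\in Y$, weighted equally, and give every other population one mutant type.
A match of mutants plays $f(x+y)$, where $x$ is any point of the first mutant's arc and $y$ is the second mutant's label.
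We may regard $x$ as uniform on the circle.
For fixed $y$, the point $x+y$ is uniform, so $g_i(t)=\pi_i(\varphi)\geq v_i$ for $i\neq1$.
For fixed $x$, the $m$ points $x+y$ are equally spaced, so each $\bs a$ is played with probability within $1/m$ of $\varphi(\bs a)$.
If $m$ was chosen large enough, then $g_1(t)>v_1$ for all $t$.
Stability thus fails at every sufficiently large order $r$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi-suff}]
Let population $i$ consist of one type $\theta_i$ with strictly dominant action $a_i^*$, and put $\bs v=\pi(\bs a^*)$.
In any invasion, the matches that play $\bs a^*$ are neutral.
In (i) all other matches are losing, and Lemma~\ref{lem:estimate}\ref{est:all} applies.

In (ii), all other matches containing an incumbent are losing.
By Lemma~\ref{lem:estimate}\ref{est:some}, we may assume that $\bs a^*$ is played whenever an incumbent is present.
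If $J\neq N$, this gives \ref{S2}.
If $J=N$, then \eqref{eq:gap} holds, and so does \ref{S1} unless $g_i(t)\geq v_i$ for all $i$ and $t$.
In that remaining case, the expected payoff vector $\bs u$ of a match of mutants satisfies $u_i=\sum_t\upsilon_i(t)g_i(t)\geq v_i$ for all $i$.
It lies in $\Fco$, and in $\Fnc$ if the invasion has order~$1$.
The Pareto hypothesis gives $\bs u=\bs v$.
Hence $g_i(t)=v_i$ for all $i$ and $t$, and \ref{S2} holds.
\end{proof}


\end{document}
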